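# Breaking Even: The Optimal Correlation Threshold for Unbiased Prediction-Powered Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered estimators use cheap pseudo-labels to sharpen a mean computed from $n$ expensive labels. Mani, Xu, Lipton and Oberst showed that, on Gaussian data, PPI++ beats the sample mean exactly when the correlation between labels and pseudo-labels exceeds a threshold of order $1/\sqrt n$. We ask for the smallest threshold that holds for *every* finite-variance label distribution, over all unbiased estimators that gain a fixed amount from perfect pseudo-labels. We determine it up to constants for every pseudo-label distribution. The order $1/\sqrt n$ can never be improved, and it is attainable if and only if the pseudo-labels have a weak fourth moment. For tails of order $t^{-p}$ with $2<p<4$, the optimal threshold has order $n^{-(1-2/p)}$. The two PPI++ variants of Mani et al. can lose at correlations arbitrarily close to one whenever the pseudo-labels are unbounded. The optimum is attained by a new estimator, which tunes the weight of each large pseudo-label using only smaller ones. Finally, a biased estimator with threshold $O(n^{-3/4})$ shows that the lower bound needs unbiasedness.

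## 1 Introduction

Many studies must estimate an average from a few trusted labels, while a model can supply pseudo-labels for any number of examples. Prediction-Powered Inference (PPI) combines the two without introducing bias (Angelopoulos et al., 2023a). Its refinement PPI++ learns from the labels how much weight the pseudo-labels deserve, and is asymptotically at least as accurate as the sample mean (Angelopoulos et al., 2023b).

Learning that weight has a cost, which Mani et al. (2025) compute exactly. For Gaussian data, PPI++ recovers the cost when the absolute correlation exceeds $(n-2)^{-1/2}$. Its unbiased, cross-fitted version needs $(n/2-2)^{-1/2}$, and they suggest the latter as a rule of thumb for other data.

Such a rule is attractive because it asks for a belief about only one number. However, it comes from one estimator in one model. How much correlation is needed if we may use any unbiased estimator and know nothing else about the labels?

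We answer this question with **matching upper and lower bounds for every pseudo-label distribution**. Let $\Psi(s)$ be the share of the pseudo-label variance carried by the most extreme fraction $s$ of the pseudo-labels. The square of the best threshold has order

$$\frac1n\,\max_{n^{-2}\le s\le 1}\frac{\Psi(s)}{\sqrt s}.$$

This quantity involves no labels. It does depend on events of probability $n^{-2}$, which will rarely occur in the labeled sample. Our contributions are as follows.

- In Section 4.1, we show that no correlation below one guarantees that PPI++ helps when the pseudo-labels are unbounded.
- In Section 4.2, we determine the optimal threshold. Under a weak fourth moment, our estimator attains it while keeping the full asymptotic variance reduction of PPI++.
- In Section 4.3, we show that a biased estimator can go polynomially below $1/\sqrt n$.
- In Section 5, we evaluate the bounds for binary, Gaussian and heavy-tailed pseudo-labels.

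## 2 Related Work

The closest work is Mani et al. (2025), whose setting we adopt. Their exact variance formula for cross-fit PPI++ decides whether that estimator helps at a given joint distribution. The Gaussian cost of estimating a control variate coefficient goes back to Lavenberg and Welch (1981), and sample splitting appears in Nelson (1990). Zhang et al. (2019) expand the risk of a least-squares estimator to second order, assuming light-tailed covariates and four moments of the residuals. Eyre and Madras (2024) and Chen et al. (2026) modify PPI++ to improve its small-sample behavior. All of these analyses concern particular estimators.

Lower bounds over all estimators identify the best first-order risk (Zhang et al., 2019; Kim et al., 2024; Lee and Kim, 2026), or the minimax risk when the covariance is known (Cowen-Breen et al., 2026). They limit the gain from pseudo-labels, but do not force an estimator to lose to the sample mean. We know of no earlier lower bound on the correlation threshold that covers all unbiased estimators.

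Our proofs draw on several classical ideas. High-leverage points are a known difficulty in regression and control variates (Forster and Warmuth, 2002; Portier and Segers, 2019). The identity behind our estimator is a form of the isometry for the Hardy–Cesàro operator (Brown, Halmos and Shields, 1965), related to recursive residuals (Brown, Durbin and Evans, 1975). Our step is to apply it in order of leverage. The lower bound uses rare contamination as in Bahadur and Savage (1956), together with the orthogonality that underlies the Cramér–Rao bound. Like Brown and Low (1996), it turns good performance at one distribution into poor performance at another.

## 3 Setup and Preliminaries

**Notation**: The label is $Y$ and the pseudo-label is $F$. We write $\theta=\mathbb E Y$, $\sigma_y^2=\operatorname{Var}Y$, $\sigma_{fy}=\operatorname{Cov}(F,Y)$, and $\rho$ for the correlation. A bar denotes a sample mean, $\widehat{\operatorname{Cov}}$ is the unbiased sample covariance, and $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$.

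**Problem Setting**: Unlabeled data are unlimited, so the law $Q$ of $F$ is known. We standardize it so that $\mathbb EF=0$ and $\mathbb EF^2=1$. Let $\mathcal P$ contain all joint laws with $F\sim Q$ and $\mathbb EY^2<\infty$. We observe $n$ independent pairs $(F_i,Y_i)$ from some $P\in\mathcal P$.

An estimator may depend on $Q$ and on independent randomness. It is *unbiased* if $\mathbb E_P\hat\theta=\theta$ for all $P\in\mathcal P$. A finite unlabeled sample is a form of independent randomness, so our lower bounds cover that case too. Whenever we use two folds $\mathcal D_1,\mathcal D_2$, each has size $k$, and $n=2k\ge4$.

**Definition 3.1 (PPI++, as in Mani et al., 2025).** Single-sample PPI++ is $\bar Y-\widehat{\operatorname{Cov}}(F,Y)\bar F$. Cross-fit PPI++ is
$$\hat\theta_{\rm CF}=\bar Y-\tfrac12\big(\hat\sigma_{fy}^{(1)}\bar F^{(2)}+\hat\sigma_{fy}^{(2)}\bar F^{(1)}\big),$$
where superscripts indicate the fold on which the sample covariance or mean is computed.

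**Definition 3.2 (Break-Even Correlation).** The break-even correlation of an estimator is
$$r(\hat\theta)=\sup\big\{|\rho|:\ P\in\mathcal P,\ \sigma_y>0,\ \mathbb E_P(\hat\theta-\theta)^2\ge\sigma_y^2/n\big\}.$$
Let $P_0$ be the law with $Y=F$. The *residual risk* is $\operatorname{res}(\hat\theta)=n\,\mathbb E_{P_0}\hat\theta^2$. The optimal break-even correlation is
$$r_n^*(\epsilon)=\inf\{r(\hat\theta):\ \hat\theta\text{ unbiased},\ \operatorname{res}(\hat\theta)\le\epsilon\}.$$

Above $r(\hat\theta)$, the estimator always beats the sample mean. Some constraint like the one on $\operatorname{res}$ is needed, since scaling a correction toward zero can shrink the threshold along with the benefit. The sample mean has residual risk $1$. Thus $\epsilon=0.99$ asks only for a one percent gain when the pseudo-labels are perfect.

To describe the tails of $Q$, let $U$ be the *rank* of $F$:
$$U=Q\{f:|f|>|F|\}+\xi\,Q\{f:|f|=|F|\},$$
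where $\xi$ is an independent uniform variable. Then $U$ is uniform on $(0,1)$, and $|F|=\phi(U)$ for a nonincreasing function $\phi$. Small ranks correspond to extreme pseudo-labels. The law of $W=(F,U)$ is known.

**Definition 3.3 (Tail Profile).** For $0<s\le1$, let
$$\Psi(s)=\mathbb E[F^2;U\le s],\qquad K(s)=\max_{s\le u\le1}\frac{\Psi(u)^2}{u}.$$
Set $\Psi(0)=0$. The *weak kurtosis* is $\kappa=K(0)=\sup_{s>0}K(s)$.

We have $1\le K(s)\le\kappa\le\mathbb EF^4$, where the last step is Cauchy–Schwarz. Monotonicity of $\phi$ gives
$$\phi(u)^2\le\Psi(u)/u.\tag{1}$$

## 4 Theoretical Analysis

We first examine PPI++ itself. We then state the optimal threshold, describe the estimator and the hard distributions behind it, and turn to the role of bias. All proofs are in Appendix A.

### 4.1 Warm Up: PPI++ Can Lose at Very High Correlation

**Proposition 4.1.** *If $Q$ has unbounded support, both estimators in Definition 3.1 have break-even correlation $1$ at every sample size.*

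The cause is label noise placed on extreme pseudo-labels. It barely changes $\rho$, but it makes the estimated weight arbitrarily noisy, and that weight is applied to every point. In the formula of Mani et al., this appears through the mixed moment $\mathbb E[F^2(Y-\theta)^2]$, which the correlation does not control.

### 4.2 The Optimal Break-Even Correlation

Our main result holds for every $Q$.

**Theorem 4.2 (Optimal Threshold).** *Let $0<\epsilon<1$, and define $a$ by $\Psi(a)=\epsilon/225$. Then*
$$\frac{1-\sqrt\epsilon}{5}\cdot\frac{K(n^{-2})^{1/4}}{\sqrt n}\ \le\ r_n^*(\epsilon)\ \le\ 16K(a)^{1/4}\cdot\frac{K(n^{-2})^{1/4}}{\sqrt n}.$$
*The lower bound holds for every $n$. The upper bound holds for every even $n\ge K(a)/\Psi(a)$.*

Neither prefactor depends on $n$. Now suppose we want the whole asymptotic variance reduction of PPI++, from $\sigma_y^2$ to $\sigma_y^2(1-\rho^2)$. This requires the residual risk to vanish, and the threshold is then governed by $\kappa$.

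**Theorem 4.3 (Threshold at Full Efficiency).**

*(a) If $\kappa<\infty$, then for every even $n\ge4$ there is an unbiased estimator such that, for all $P\in\mathcal P$ with $\sigma_y>0$,*
$$\operatorname{Var}(\hat\theta)\le\frac{\sigma_y^2}{n}\Big(1-\rho^2+\frac{56\kappa}{n}\Big).$$
*In particular, $n\,r(\hat\theta)^2\le56\kappa$.*

*(b) For any $\kappa\le\infty$, every sequence of unbiased estimators with $\operatorname{res}(\hat\theta_n)\to0$ satisfies*
$$\liminf_{n\to\infty}\,n\,r(\hat\theta_n)^2\ge\max\{\kappa/4,\ 1/e\}.$$

**Corollary 4.4 (When the Rule of Thumb Is Attainable).** *Fix $\epsilon\in(0,1)$ and let $n\to\infty$ through even values. Then $r_n^*(\epsilon)=O(n^{-1/2})$ if and only if $Q(|F|>t)=O(t^{-4})$. If $Q(|F|>t)\asymp t^{-p}$ with $p>2$, then*
$$r_n^*(\epsilon)\asymp n^{-\min\{1/2,\ 1-2/p\}}.$$

The constants can be made independent of $Q$ if we allow a constant factor in the residual risk.

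**Theorem 4.5 (Trade-off with Universal Constants).** *Suppose $0<\Psi(a)\le1/225$, and let $n\ge K(a)/\Psi(a)$ be even. Put*
$$b=K(a)/n^2,\qquad R=\big(K(a)K(b)\big)^{1/4}/\sqrt n.$$
*Then $r_n^*\big(225\Psi(a)\big)\le16R$ and $r_n^*\big(\Psi(a)/25\big)\ge R/5$.*

#### 4.2.1 The Estimator

Define $u_0$ by $\Psi(u_0)=1/2$, and write $u^*=\min(u,u_0)$. Let
$$G_u=F\,\mathbf 1\{U>u\},\qquad V(u)=\mathbb EG_u^2=1-\Psi(u),\qquad \Lambda(u)=\operatorname{Cov}(Y,G_u).$$

**Definition 4.6 (Ranked PPI++).** Fix $0\le b\le a\le u_0$ with $K(b)<\infty$, and let $\eta=\sqrt{K(a)/K(b)}$. On each fold, compute $\hat\Lambda(u)=\widehat{\operatorname{Cov}}(Y,G_u)$ and
$$\hat h_s(f,u)=\frac{\hat\Lambda(u^*)}{V(u^*)}\,f\,\mathbf 1\{u>s\},\qquad \hat h=(1-\eta)\hat h_a+\eta\,\hat h_b.$$
With $\hat h^{(j)}$ fitted on fold $j$, the estimator is
$$\hat\theta_{a,b}=\bar Y-\frac1n\sum_{j=1}^2\sum_{i\notin\mathcal D_j}\Big(\hat h^{(j)}(W_i)-\mathbb E_W\hat h^{(j)}(W)\Big).\tag{2}$$

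Theorem 4.3(a) uses $a=b=0$, which involves no tuning. Ordinary pseudo-labels share one weight. Each extreme pseudo-label gets a weight fitted with all more extreme pseudo-labels set to zero. The leverage of an extreme point therefore reaches only the few points beyond it. Although these weights need not converge to the PPI++ weight, together they remove at least as much variance (Lemma A.4).

For heavier tails, the estimator gives full weight to ranks above $a$, weight $\eta$ to ranks between $b$ and $a$, and none to the rest.

#### 4.2.2 The Hard Distributions

The lower bounds start from $Y=F$ and corrupt at most a $1/n$ fraction of the labels, in two ways. The first corruption cancels the covariance. It is often absent from the sample, so the estimator applies the correction it would use under $P_0$, which now adds noise.

The second corruption restores some correlation through the extreme pseudo-labels, with a hidden sign. It is observed too rarely for the estimator to recover its loss. Heavy tails let this corruption create more correlation for the same chance of being seen.

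### 4.3 Bias Can Lower the Threshold

**Proposition 4.7.** *Let $Q$ be uniform on $\{-1,1\}$ and fix $\epsilon\in(0,1)$. For all large even $n$, there is a biased estimator with $\operatorname{res}(\hat\theta)\le\epsilon$ and $r(\hat\theta)=O(n^{-3/4})$.*

The estimator slightly shrinks the first label that disagrees with its pseudo-label, and the resulting gain offsets the loss described above. Its purpose is to show that unbiasedness cannot be removed from Theorem 4.2. We do not know whether the exponent $3/4$ is optimal.

## 5 Examples

**Balanced binary pseudo-labels.** For $F=\pm1$, the cross-term between folds in the formula of Mani et al. vanishes. What remains is $n\operatorname{Var}(\hat\theta_{\rm CF})=\sigma_y^2-\sigma_{fy}^2+\operatorname{Var}(\hat\sigma_{fy}^{(1)})$. Lemma A.1 then gives $r(\hat\theta_{\rm CF})^2=k/(k^2-2)\sim2/n$. By Theorem 4.3(b), no unbiased estimator with the same asymptotic variance lowers this threshold by an asymptotic factor larger than $\sqrt{2e}\approx2.33$.

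**Rare binary pseudo-labels.** If the positive class has prevalence $p_1\le1/2$, then $1/(4p_1)\le\kappa\le1/p_1$. The best asymptotic threshold at full efficiency has order $(np_1)^{-1/2}$. The relevant sample size is the expected number of predicted positives.

**Gaussian pseudo-labels.** With arbitrary labels, both PPI++ variants have threshold $1$. Ranked PPI++ has threshold at most $13/\sqrt n$, since $\kappa\le3$.

**Heavy-tailed pseudo-labels.** For a Student distribution with three degrees of freedom, the optimal threshold has order $n^{-1/3}$. Guaranteeing improvement whenever $|\rho|\ge\rho_0$ takes order $\rho_0^{-3}$ labels, where the Gaussian rule suggests $\rho_0^{-2}$.

## 6 Discussion

**What the Gaussian rule gets right**: No unbiased method with a fixed gain at $P_0$ has a distribution-free threshold of smaller order than $1/\sqrt n$. This includes cross-fitting with any learner, shrinkage rule or pre-test.

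**What it misses**: Attaining that order requires a weak fourth moment and, for unbounded pseudo-labels, a different estimator. Both requirements depend only on the pseudo-label distribution.

**Limitations**: The lower bounds use rare, large label errors, and we make no claim for labels known to be binary or Gaussian. The upper bounds assume that $Q$ is known. The constants are not optimized, and Theorem 4.3(a) guarantees an improvement only when $n>56\kappa$.

## A Proofs

After three standard lemmas, we treat the warm-up, the upper bounds, the lower bounds, the corollary and the biased example. For a function of $W$, we write $\|\cdot\|$ for its $L^2$ norm.

### A.1 Useful Lemmas

The first lemma is the centered form of the covariance calculation of Mani et al.

**Lemma A.1 (Sample Covariance).** *Take $k\ge2$ independent copies of $(Y,G)$, with $G$ bounded. Let $\mu_{22}=\mathbb E[(Y-\theta)^2(G-\mathbb EG)^2]$. Then*
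$$\operatorname{Var}\big(\widehat{\operatorname{Cov}}(Y,G)\big)=\frac{\mu_{22}-\sigma_{yg}^2}{k}+\frac{\sigma_y^2\sigma_g^2+\sigma_{yg}^2}{k(k-1)}\le\frac{\mu_{22}+\sigma_y^2\sigma_g^2}{k}.$$

*Proof.* Center both variables. The sample covariance is $\frac1k\sum_iY_iG_i-\frac1{k(k-1)}\sum_{i\ne j}Y_iG_j$. These two terms are uncorrelated, and their variances are the two displayed fractions. ∎

**Lemma A.2 (Cross-Fitting).** *Let $\hat h$ be any function fitted on one fold, with $\mathbb E\|\hat h\|^2<\infty$ and pointwise mean $h$. Then the estimator (2) is unbiased and equals*
$$\frac1n\sum_i\big(Y_i-h(W_i)\big)+\mathbb Eh(W)-T.$$
*Here $T$ has conditional mean zero given either fold, and $n\mathbb ET^2\le2\,\mathbb E\|\hat h-h\|^2$. Consequently,*
$$n\operatorname{Var}(\hat\theta)\le\operatorname{Var}\big(Y-h(W)\big)+2\,\mathbb E\|\hat h-h\|^2.$$

*Proof.* We have $T=(T_1+T_2)/2$, where $T_j$ averages the centered version of $\hat h^{(j)}-h$ over the other fold. Given fold $j$, it has mean zero and variance at most $\|\hat h^{(j)}-h\|^2/k$. Given the other fold, it has mean zero because $\mathbb E\hat h=h$. Finally, $\mathbb ET^2\le\mathbb ET_1^2$ and $n=2k$. ∎

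**Lemma A.3 (Orthogonality).** *Let $Z_1,\dots,Z_n$ be independent copies of a random element $Z$ that determines $(F,Y)\sim P\in\mathcal P$. Let $\hat\theta$ be unbiased, with finite variance at $P$, and put $\Delta=\hat\theta-\bar Y$. If $\varphi(Z)\in L^2$ and $\mathbb E[\varphi\mid F]=0$, then $\mathbb E[\Delta\sum_i\varphi(Z_i)]=0$.*

*Proof.* Suppose first that $\varphi$ is bounded. For small $|t|$, reweighting the law of $Z$ by $1+t\varphi$ preserves the marginal $Q$ and gives another law in $\mathcal P$. Unbiasedness yields $\mathbb E[\Delta\prod_i(1+t\varphi(Z_i))]=0$. The coefficient of $t$ gives the claim. In general, truncate $\varphi$, subtract its conditional mean given $F$, and pass to the limit in $L^2$. ∎

### A.2 Proof of Proposition 4.1

Both estimators have the form $\sum_iw_iY_i$, with weights depending only on the pseudo-labels. Taking $1\in\mathcal D_1$, their first weights are
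$$w_1=\frac1n-\frac{(F_1-\bar F)\bar F}{n-1}\qquad\text{and}\qquad w_1=\frac1n-\frac{(F_1-\bar F^{(1)})\bar F^{(2)}}{n-2}.$$
As $|F_1|\to\infty$, the first diverges, and the second diverges on the positive-probability event $\bar F^{(2)}\ne0$. By Fatou's lemma, $\mathbb E[w_1^2\mid F_1=f]\to\infty$ as $|f|\to\infty$.

Let $\zeta$ be an independent random sign, drawn afresh for each point. For $c>0$, set
$$Y=F+c\,\zeta\,\mathbf 1\{|F|>t\}\big/\sqrt{Q(|F|>t)}.$$
Then $\rho^2=1/(1+c^2)$. The risk is at least the expected conditional variance given $F_1,\dots,F_n$. That is at least $c^2\,\mathbb E[w_1^2\mid|F_1|>t]$, which exceeds $(1+c^2)/n$ for large $t$. Since $c$ is arbitrary, $r=1$. ∎

### A.3 Upper Bounds in Theorems 4.2, 4.3 and 4.5

Let $h_s=\mathbb E\hat h_s$, obtained by replacing $\hat\Lambda$ with $\Lambda$. Define the gain
$$\Gamma(h)=2\,\mathbb E[(Y-\theta)h(W)]-\|h\|^2.$$
It is concave in $h$, and $\operatorname{Var}(Y-h(W))\le\sigma_y^2-\Gamma(h)$.

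**Lemma A.4 (Gain).** *For $0\le s\le u_0$, we have $\Gamma(h_s)=\Lambda(s)^2/V(s)$.*

*Proof.* Let $\gamma(u)=\mathbb E[(Y-\theta)F\mid U=u]$ and $\beta=\Lambda/V$. Then $\Lambda(u)=\int_u^1\gamma$ and $V(u)=\int_u^1\phi^2$.

The region $U>u_0$ contributes $2\beta(u_0)\Lambda(u_0)-\beta(u_0)^2V(u_0)=\Lambda(u_0)^2/V(u_0)$. The remaining ranks contribute
$$\int_s^{u_0}(2\beta\gamma-\beta^2\phi^2)\,du=-\int_s^{u_0}\Big(\frac{\Lambda^2}{V}\Big)'du.$$
Since $V\ge1/2$ on $[0,u_0]$, the ratio is absolutely continuous there. Adding the two contributions proves the claim. ∎

**Lemma A.5 (Estimation Error).** *For $0\le s\le u_0$, we have $\mathbb E\|\hat h_s-h_s\|^2\le28K(s)\sigma_y^2/n$.*

*Proof.* Let $\nu$ be the measure on $(s,1)$ with density $\phi(u)^2/V(u^*)^2$. The left side equals $\int\operatorname{Var}(\hat\Lambda(u^*))\,d\nu(u)$. Each $G_{u^*}$ is bounded, so by Lemma A.1 this is at most
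$$\frac1k\,\mathbb E\Big[(Y-\theta)^2\int(G_{u^*}-\mathbb EG_{u^*})^2\,d\nu\Big]+\frac{\sigma_y^2}{k}\int V(u^*)\,d\nu.\tag{3}$$
The last integral is at most $2$, because $V(u^*)\ge1/2$.

Next we bound $\int G_{u^*}^2\,d\nu=\phi(U)^2\,\nu\{u:u^*<U\}$, whatever the value of $U$. We use (1) and the identity $\int_0^v\phi^2/V^2=\Psi(v)/V(v)$.

- If $U\le s$, the quantity is zero.
- If $s<U\le u_0$, it is at most $\phi(U)^2\Psi(U)/V(U)\le2\Psi(U)^2/U\le2K(s)$.
- If $U>u_0$, then $\phi(U)^2\le\Psi(u_0)/u_0\le2K(s)$. The total mass of $\nu$ is at most $1+2=3$, so the quantity is at most $6K(s)$.

For the means, Cauchy–Schwarz gives $(\mathbb EG_u)^2\le(1-u)V(u)$. Since $\mathbb EG_u=-\mathbb E[F;U\le u]$, it also gives $(\mathbb EG_u)^2\le u\Psi(u)$. Averaging these bounds with weights $\Psi(u)$ and $V(u)$ yields $(\mathbb EG_u)^2\le\Psi(u)V(u)$. This is at most $V(u)^2$ for $u\le u_0$, so $\int(\mathbb EG_{u^*})^2d\nu\le1$.

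By Minkowski's inequality, the inner integral in (3) is at most $(\sqrt{6K(s)}+1)^2\le12K(s)$. Hence (3) is at most $14K(s)\sigma_y^2/k$. ∎

Note that $(1-\eta)\sqrt{K(a)}+\eta\sqrt{K(b)}=(2-\eta)\sqrt{K(a)}$. We combine Lemmas A.2, A.4 and A.5, using concavity for the gain and Minkowski's inequality for the error. The estimator $\hat\theta_{a,b}$ is unbiased, and
$$n\operatorname{Var}(\hat\theta_{a,b})\le\sigma_y^2-(1-\eta)\frac{\Lambda(a)^2}{V(a)}-\eta\frac{\Lambda(b)^2}{V(b)}+\frac{56(2-\eta)^2K(a)\sigma_y^2}{n}.\tag{4}$$

**Theorem 4.3(a).** Take $a=b=0$ in (4). Then $\eta=1$, $V(0)=1$ and $\Lambda(0)=\rho\sigma_y$. ∎

**Upper bound in Theorem 4.5.** The condition on $n$ gives $b\le\Psi(a)^2/K(a)\le a\le u_0$, so $\hat\theta_{a,b}$ is defined. Under $P_0$ we have $\Lambda=V$, and (4) gives
$$\operatorname{res}(\hat\theta_{a,b})\le\Psi(a)+224K(a)/n\le225\Psi(a).$$

Now suppose that $\operatorname{Var}(\hat\theta_{a,b})\ge\sigma_y^2/n>0$ at some $P$. By (4) and $V(b)\le1$,
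$$\Lambda(b)^2\le\frac{224K(a)}{\eta n}\sigma_y^2=224R^2\sigma_y^2.$$
Also, $|\sigma_{fy}-\Lambda(b)|\le\sigma_y\sqrt{\Psi(b)}$ and $\Psi(b)\le\sqrt{bK(b)}=R^2$. Therefore $|\rho|\le(\sqrt{224}+1)R\le16R$. ∎

**Upper bound in Theorem 4.2.** Apply the previous bound. Since $b\ge n^{-2}$, we have $K(b)\le K(n^{-2})$. ∎

### A.4 Lower Bounds in Theorems 4.2, 4.3 and 4.5

#### A.4.1 A Pair of Distributions

For $\ell=1,2$, choose $s_\ell\in(0,1]$ and $x_\ell,q_\ell>0$, with $q=q_1+q_2<1$. We also allow $x_2=q_2=0$, in which case the second corruption is omitted. Write $\psi_\ell=\Psi(s_\ell)$ and $\delta_\ell=q_\ell s_\ell$.

Draw $W$, and then a type $J\in\{0,1,2\}$ with $\Pr(J=\ell\mid W)=q_\ell\mathbf 1\{U\le s_\ell\}$ for $\ell=1,2$. For a fixed sign $\zeta$, let $P_\zeta\in\mathcal P$ be the law of $(F,Y)$, where
$$Y=F\Big(1-\frac{x_1}{q_1}\mathbf 1\{J=1\}+\zeta\frac{x_2}{q_2}\mathbf 1\{J=2\}\Big).$$
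Direct calculation gives
$$\sigma_{fy}=1-x_1\psi_1+\zeta x_2\psi_2,\qquad \sigma_y\le1+\Big(\frac{x_1^2\psi_1}{q_1}+\frac{x_2^2\psi_2}{q_2}\Big)^{1/2}.\tag{5}$$

Define
$$g_\ell=F\mathbf 1\{U\le s_\ell\}-\mathbb E[F;U\le s_\ell],\qquad \omega=\frac{\mathbf 1\{J=0\}}{\Pr(J=0\mid W)},\qquad v_\ell=\mathbb E[\omega^2g_\ell^2].$$
Then $\mathbb E[\omega\mid W]=1$ and $\|g_\ell\|^2\le v_\ell\le\psi_\ell/(1-q)$. Finally, let $\pi=(1-\delta_1-\delta_2)^{n-1}$.

**Lemma A.6 (Excess Risk).** *Let $\hat\theta$ be unbiased with $\operatorname{res}(\hat\theta)\le\epsilon$. Let $X$ be the average of $n\operatorname{Var}(\hat\theta)-\sigma_y^2$ over $P_{+1}$ and $P_{-1}$. Then*
$$X\ge\big(x_1\sqrt{\pi v_1}-\sqrt\epsilon\big)_+^2-x_1^2v_1+2x_1\psi_1-1-n\delta_2x_2^2v_2.\tag{6}$$
*In particular,*
$$X\ge2x_1\psi_1-1-(1-\pi)x_1^2v_1-2x_1\sqrt{\epsilon v_1}-n\delta_2x_2^2v_2.\tag{7}$$

*Proof.* We may assume that both variances are finite. Draw $(W_i,J_i)_{i\le n}$, and an independent uniform sign $\zeta$ shared by all points. Put $\Delta=\hat\theta-\bar Y$ and $H_\ell=\frac1n\sum_i\omega_ig_\ell(W_i)$.

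*Step 1: use unbiasedness.* For each sign, $\mathbb E[Y-\theta\mid W]=F-x_1g_1+\zeta x_2g_2$. Hence
$$\varphi=Y-\theta-F+x_1\omega g_1-\zeta x_2\omega g_2$$
has conditional mean zero given $W$, and so given $F$. Apply Lemma A.3 for each sign and average:
$$X=n\mathbb E\big[\Delta^2+2\Delta(\bar Y-\theta)\big]=n\mathbb E\big[\Delta^2+2\Delta(\bar F-x_1H_1+\zeta x_2H_2)\big].$$

*Step 2: use the hidden sign.* Let $\mathcal B$ be the event that no point has type $2$. On $\mathcal B$, the observed sample does not depend on $\zeta$. Thus $\mathbb E[\zeta\Delta H_2;\mathcal B]=0$. With $M=\bar F-x_1H_1+\zeta x_2H_2\mathbf 1_{\mathcal B^c}$, we obtain
$$X=n\mathbb E(\Delta+M)^2-n\mathbb EM^2.\tag{8}$$

*Step 3: compute second moments.* Let $\mathcal A\subseteq\mathcal B$ be the event that all points have type $0$. The variable $\omega g_\ell$ has mean zero and vanishes unless $J=0$. Both $\mathcal A$ and $\mathcal B$ are product events, so the cross terms vanish, and
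$$n\mathbb E[H_1^2;\mathcal A]=\pi v_1,\qquad n\mathbb E[H_2^2;\mathcal B]=(1-\delta_2)^{n-1}v_2.$$
Since $n\mathbb EH_2^2=v_2$, it follows that $n\mathbb E[H_2^2;\mathcal B^c]\le n\delta_2v_2$. The term of $M^2$ that is linear in $\zeta$ has mean zero, and $\mathbb E[F\omega g_1]=\psi_1$. Therefore
$$n\mathbb EM^2\le1-2x_1\psi_1+x_1^2v_1+n\delta_2x_2^2v_2.$$

*Step 4: use the residual risk.* Let $\hat\theta_0$ be the estimator evaluated on $(F_i,F_i)_{i\le n}$, with the same auxiliary randomness. Then $n\mathbb E\hat\theta_0^2\le\epsilon$. On $\mathcal A$ we have $\Delta+M=\hat\theta_0-x_1H_1$. The triangle inequality gives
$$n\mathbb E(\Delta+M)^2\ge n\mathbb E\big[(\hat\theta_0-x_1H_1)^2;\mathcal A\big]\ge\big(x_1\sqrt{\pi v_1}-\sqrt\epsilon\big)_+^2.$$

Substituting into (8) proves (6). Inequality (7) follows from $\pi\le1$ and $(y-z)_+^2\ge y^2-2yz$ for $y,z\ge0$. ∎

If $X>0$, the estimator loses to the sample mean at one of the two laws. It remains to arrange this while keeping both correlations large.

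#### A.4.2 Finite-Sample Bounds

Write $\kappa_\ell=\psi_\ell^2/s_\ell$, and suppose that $\kappa_1/n^2\le s_2\le s_1$. For $0<c\le1/8$, choose
$$q_\ell=\frac cn\sqrt{\frac{\kappa_1}{s_\ell}},\qquad x_\ell^2=\frac1{\psi_\ell\sqrt{\kappa_1s_\ell}}.$$
Then $q_\ell\le c$, $x_1=1/\psi_1$, and $n\delta_\ell=c\sqrt{\kappa_1s_\ell}\le c\psi_1$. Consequently,
$$1-\pi\le2c\psi_1,\qquad x_1^2v_1\le\frac1{(1-2c)\psi_1},\qquad n\delta_2x_2^2v_2\le\frac c{1-2c}.\tag{9}$$

In (5), each term $x_\ell^2\psi_\ell/q_\ell$ equals $n/(c\kappa_1)$. Since $\kappa_1^2\le\kappa_1/s_1\le n^2$, their sum is at least $16$. Hence
$$\sigma_y^2\le\frac{25}{16}\cdot\frac{2n}{c\kappa_1}.$$
Also $\sigma_{fy}^2=x_2^2\psi_2^2=\sqrt{\kappa_2/\kappa_1}$. For both signs, then,
$$\rho^2\ge\frac{8c}{25}\cdot\frac{\sqrt{\kappa_1\kappa_2}}{n}.\tag{10}$$

**Lower bound in Theorem 4.2.** Take $s_1=1$, so that $\psi_1=\kappa_1=x_1=1$ and $v_1\ge1$. Let $s_2\in[n^{-2},1]$ attain $K(n^{-2})$. Put $d=1-\sqrt\epsilon$ and $c=d^2/8$. Then $\sqrt{\pi v_1}\ge1-2c$, and (6) and (9) give
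$$X\ge(d-2c)^2-\frac{3c}{1-2c}\ge\frac{9d^2}{16}-\frac{d^2}2>0.$$
By (10), $r(\hat\theta)^2\ge d^2\sqrt{K(n^{-2})}/(25n)$. ∎

**Lower bound in Theorem 4.5.** Let $s_1\in[a,1]$ attain $K(a)$. If $K(b)=K(a)$, take $s_2=s_1$. Otherwise take $s_2\in[b,a)$ attaining $K(b)$. In both cases $\kappa_1/n^2=b\le s_2\le s_1$.

Set $c=1/8$. Since $\epsilon=\Psi(a)/25\le\psi_1/25$, inequalities (7) and (9) give
$$X\ge1-\frac13-2\sqrt{\frac4{75}}-\frac16>0.$$
By (10), $r(\hat\theta)^2\ge R^2/25$. ∎

#### A.4.3 Proof of Theorem 4.3(b)

Omit the second corruption. Fix $s_1=s$, and write $\psi=\Psi(s)$. Fix $t>0$ such that $D=\psi(\psi-1+e^{-t})>0$, and fix $0<z<\sqrt D$. Choose
$$q_1=\frac t{ns},\qquad x_1=\frac1{\psi+z}.$$
As $n\to\infty$, we have $\pi\to e^{-t}$ and $\limsup v_1\le\psi$. The residual risk tends to zero, so (7) gives
$$\liminf X\ge2x_1\psi-1-(1-e^{-t})x_1^2\psi=x_1^2(D-z^2)>0.$$

By (5), $\sigma_{fy}=x_1z$ and $\sigma_y\le1+x_1\sqrt{\psi ns/t}$. Hence $\liminf n\rho^2\ge z^2t/(\psi s)$. Letting $z\uparrow\sqrt D$ yields
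$$\liminf_{n\to\infty} n\,r(\hat\theta_n)^2\ge\frac{t(\psi-1+e^{-t})}{s}.$$
The choice $s=t=1$ gives $1/e$. The choice $t=\psi/2$ gives at least $\Psi(s)^2/(4s)$, whose supremum over $s$ is $\kappa/4$. ∎

### A.5 Proof of Corollary 4.4

By Theorem 4.2, $r_n^*(\epsilon)=O(n^{-1/2})$ if and only if $\kappa<\infty$. If $\kappa<\infty$, then (1) gives $\phi(u)^4\le\kappa/u$. Conversely, $\phi(u)^4\le C/u$ gives $\Psi(s)\le2\sqrt{Cs}$, and so $\kappa\le4C$. The condition $\phi(u)^4=O(1/u)$ is equivalent to $Q(|F|>t)=O(t^{-4})$.

For tails of order $t^{-p}$, we have $\phi(u)\asymp u^{-1/p}$ and $\Psi(s)\asymp s^{1-2/p}$ near zero. Thus $K(s)\asymp\max\{1,s^{1-4/p}\}$. Substituting $s=n^{-2}$ gives the rate. ∎

### A.6 Proof of Proposition 4.7

Let $m=\lfloor\epsilon n/4\rfloor$. Call a point a *mismatch* if $Y_i\ne F_i$. Let $I$ be the indicator that the first $2m$ points contain no mismatch and include both values of $F$. Let $\tau$ be the index of the first mismatch among the first $m$ points, with $\tau=m+1$ if there is none. Define $\hat\theta=\bar Y-\Delta_1-\Delta_2-\Delta_3$, where
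$$\Delta_1=\frac In\sum_{i>2m}F_i,\qquad \Delta_2=\frac{11}{m^2}(Y_\tau-Y_n),\qquad \Delta_3=\frac{\bar Y-\hat\theta_{\rm CF}}{\sqrt n}.$$

Put $\tilde Y=Y-\theta$ and $S=\sum_i\tilde Y_i$. Cauchy–Schwarz gives $(\Delta_1+\Delta_2+\Delta_3)^2\le\frac54\Delta_1^2+10\Delta_2^2+10\Delta_3^2$. Hence $n\mathbb E(\hat\theta-\theta)^2-\sigma_y^2\le X_1+X_2+X_3$, where
$$X_j=c_j\,n\mathbb E\Delta_j^2-2\mathbb E[\Delta_jS],\qquad(c_1,c_2,c_3)=(\tfrac54,10,10).$$

Write $\delta=P(Y\ne F)$ and $\bar\delta=1-\delta$. Let $\mu=\mathbb E[\tilde Y;Y\ne F]$ and $w=\mathbb E[\tilde Y^2;Y\ne F]$, so that $\mu^2\le\delta w$. Constants in $O(\cdot)$ below depend only on $\epsilon$.

*Third term.* By Lemmas A.1 and A.2, $\bar Y-\hat\theta_{\rm CF}=\sigma_{fy}\bar F+T$. Here $T$ is uncorrelated with $\bar F$ and $S$, and $\mathbb ET^2\le8\sigma_y^2/n^2$. For $n\ge100$,
$$X_3\le\Big(\frac{10}n-\frac2{\sqrt n}\Big)\sigma_{fy}^2+\frac{80\sigma_y^2}{n^2}\le-\frac{\sigma_{fy}^2}{\sqrt n}+\frac{80\sigma_y^2}{n^2}.$$

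*Second term.* For $j\le m$, independence gives
$$\mathbb E[\tilde Y_jS;\tau=j]=\bar\delta^{j-1}w-(j-1)\bar\delta^{j-2}\mu^2\ge w\big(j\bar\delta^{j-1}-(j-1)\bar\delta^{j-2}\big),$$
where terms with the factor $j-1$ are zero at $j=1$. The event $\tau=m+1$ contributes $\bar\delta^m\sigma_y^2\ge0$. The sum telescopes, so
$$\mathbb E[(Y_\tau-Y_n)S]\ge m\bar\delta^{m}w-\sigma_y^2.$$
Also $\mathbb E(Y_\tau-Y_n)^2\le2(m+2)\sigma_y^2$. Therefore
$$X_2\le-\frac{22}m\bar\delta^mw+O(\sigma_y^2/n^2).$$

*First term.* Independence gives $X_1=(1-2m/n)\,\mathbb E[I]\,(\frac54-2\sigma_{fy})$.

Suppose first that $\delta\le1/4$. Let $z=\sqrt{\delta w}$ and $f_0=\mathbb E[F;Y=F]$, so that $|f_0|\le\delta$. From $\mathbb E\tilde Y=0$ we get $\bar\delta\theta=f_0+\mu$, and so $|\theta|\le\frac43(\frac14+z)$. It follows that
$$\sigma_{fy}=\bar\delta-\theta f_0+\mathbb E[F\tilde Y;Y\ne F]\ge\tfrac23-\tfrac43z.$$
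Thus $\frac54-2\sigma_{fy}\le\frac83z-\frac1{12}\le22z^2$. Since $\mathbb E[I]\le\bar\delta^{2m}$ and $\delta\bar\delta^m\le1/m$, we obtain $X_1\le\frac{22}m\bar\delta^mw$.

Suppose instead that $\delta>1/4$, and let $a_\pm=P(Y=F=\pm1)$. A union bound gives $\mathbb E[I]\le4m^2a_+a_-(3/4)^{2m-2}$. Comparing two independent labels shows that $4a_+a_-\le\min\{\sigma_y^2,1\}\le\sigma_y$. Since $|\sigma_{fy}|\le\sigma_y$,
$$X_1\le4m^2(3/4)^{2m-2}\sigma_y^2=O(\sigma_y^2/n^2).$$

*Conclusion.* In both cases, adding the three bounds gives
$$n\mathbb E(\hat\theta-\theta)^2\le\sigma_y^2\big(1-\rho^2n^{-1/2}+O(n^{-2})\big),$$
uniformly over $\mathcal P$. Hence $r(\hat\theta)=O(n^{-3/4})$.

Under $P_0$ we have $\mathbb E[I]\to1$, so $n\mathbb E(\bar Y-\Delta_1)^2\to\epsilon/2$. The bounds above also show that $n\mathbb E\Delta_2^2$ and $n\mathbb E\Delta_3^2$ tend to zero. Therefore $\operatorname{res}(\hat\theta)\to\epsilon/2$, which is below $\epsilon$. ∎
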